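# Fuel–Time–Range Trade-off for Deorbiting a Satellite by a Short-Range Laser in Keplerian Gravity

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks whether a chaser that deorbits debris by laser ablation has to descend with it. Both bodies start close together on a circular orbit and obey nonlinear two-body dynamics. The laser gives the target an acceleration of at most $\alpha$, and only within a range $\ell$. An explicit inequality first bounds the perigee drop $H$ by the chaser's velocity budget $V$ and the mission time, for every strategy that respects given bounds on radius and semi-major axis. The optimal trade-off is then found for a force along the beam, in the limit $\alpha,\ell\to0$. To leading order in the depth of descent, the largest drop in $M$ revolutions of mean motion $n$ satisfies
$$nH=4V+\sqrt{2\alpha\ell M}.$$
Formation flight supplies the first term. The second is supplied by a resonant control law that fires once per revolution while the chaser coasts. For coplanar missions of any depth, the same law attains the limiting minimum time as $V\to0$, and this time is given by a quadrature. The constructions allow impulsive chaser maneuvers and never operate the laser and the thruster together.

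## 1. Introduction

Laser ablation allows active debris removal without contact, and the target itself provides the propellant. However, ablation stops when the fluence falls below a threshold, so the laser has a finite range. Every push changes the target's orbit and tends to carry it out of that range.

One family of missions solves this problem by formation flight. Isobe et al. (2026a) designed a control law in which the chaser alternates between laser firing and electric propulsion and descends with the target. They left the optimization of time and fuel open. Isobe et al. (2026b) treated uncertain ablation forces, and Fukii et al. (2026) compared firing arcs under ideal formation keeping. The ion beam shepherd of Bombardelli and Peláez (2011) also follows its target. In all these missions the chaser performs the whole deorbit maneuver itself.

A second family uses passing encounters. Phipps et al. (2012) analyzed ground-based engagements and observed that an upward push can lower the perigee. Walker and Vasile (2023) studied space-based lasers against small fragments, and Fox et al. (2026) compared the geometries of single encounters. Williams Rogers and Lee (2025) combined range-limited lasers with a maneuver budget and computed schedules by integer programming. These studies evaluate or optimize particular scenarios. They do not bound what an arbitrary combination of following, waiting and flying by can achieve.

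This paper supplies such a bound, and a strategy that attains it asymptotically, for Keplerian motion from a common circular orbit. There are three results.

1. An explicit inequality holds for finite parameters and any force direction, under bounds on radius and semi-major axis. It shows that a weak, short-range laser cannot avoid most of the cost of joint descent (Theorem 1).
2. For a force along the beam, the optimal law for shallow descents is $nH=4V+\sqrt{2\alpha\ell M}$ to leading order, as $\alpha,\ell\to0$. The competing missions are three-dimensional and need not keep any formation (Theorem 2).
3. In the same limit, a coplanar target can be deorbited with an arbitrarily small chaser budget. The minimum time as this budget vanishes is determined for every depth (Theorem 3).

The straight-line description of a flyby and the targeting of a later encounter through the orbital period come from the theory of planetary encounters (Öpik, 1976; Valsecchi et al., 2003). Eccentricity pumping without propellant is known for spacecraft that change shape (Harte and Gaffney, 2020). Averaging of low-thrust Kepler systems was developed by Bombrun and Pomet (2013), among others. The present problem needs a different averaging argument, because the availability of the force depends on resonances that the controls themselves create and destroy.

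Section 2 describes the model and the geometry of encounters. Section 3 states the theorems and proves the performance limits. Section 4 constructs the control law that attains them. Section 5 evaluates the formulas for two missions, and Section 6 gives conclusions.

## 2. Preliminaries

### 2.1. Orbital motion

Units are chosen so that the gravitational parameter and the initial orbital radius equal one. The subscript $c$ denotes the chaser. Quantities without it refer to the target. The equations of motion are
$$
\ddot{\mathbf r}=-\frac{\mathbf r}{|\mathbf r|^3}+\mathbf f,\qquad
\ddot{\mathbf r}_c=-\frac{\mathbf r_c}{|\mathbf r_c|^3}+\mathbf u .
\tag{1}
$$
Let $\boldsymbol\rho=\mathbf r-\mathbf r_c$, and let $\mathbf w=\mathbf v-\mathbf v_c$ be the inertial relative velocity. The ablation acceleration is measurable and satisfies
$$
|\mathbf f|\le\alpha,\qquad \mathbf f=\mathbf 0\quad\text{if }|\boldsymbol\rho|>\ell .
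\tag{2}
$$
It is *beam-aligned* if $\mathbf f=\alpha\sigma\boldsymbol\rho/|\boldsymbol\rho|$ with a throttle $0\le\sigma\le1$, and $\mathbf f=\mathbf 0$ at $\boldsymbol\rho=\mathbf 0$. This is the usual direction for a spherical target (Williams Rogers and Lee, 2025). Throughout, $\varepsilon=\alpha\ell$.

A *mission* is a solution of Eqs. (1) and (2) on $[0,t_f]$ that starts with both bodies on the same unit circular orbit, the chaser leading by an arc $\ell/2$. Its *cost* is $\int|\mathbf u|\,dt$, its duration in revolutions is $M=t_f/2\pi$, and its *drop* is $1-r_p(t_f)$, where $r_p$ is the target's osculating perigee radius.

The chaser's thrust is unrestricted and may include finitely many impulses. An impulse is regarded as a straight segment in velocity, traversed while the clock is stopped. The differential inequalities below then apply to impulses too.

The symbols $a$, $P$, $\mathcal E$, $\mathbf L$ and $\mathbf e$ denote the semi-major axis, period, energy, angular momentum and eccentricity vector. The chaser's radial, transverse and normal unit vectors are $\mathbf R,\mathbf T,\mathbf N$. A hat denotes a unit vector, and $x_+=\max(x,0)$.

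### 2.2. Meetings of two Keplerian orbits

A state with $\boldsymbol\rho=\mathbf 0$ and $\mathbf w\ne\mathbf 0$ is called a *meeting*.

**Lemma 1.** *Let two bodies start from a meeting and move freely on ellipses with $\mathbf L\cdot\mathbf L_c>0$.*

*(i) If $P\ne P_c$, the long-run number of meetings per unit time is at most $2/P^*$. Here $P^*$ is the least common multiple of the periods, or infinity if there is none. Moreover, $1/P^*\le|1/P-1/P_c|$.*

*(ii) If $P=P_c$, there are at most two meetings per period. Two occur only if the orbits are not coplanar and $\mathbf w\cdot\mathbf R=0$ at both meetings.*

*Proof.* The ellipses are distinct and share at most two points. Indeed, if they are not coplanar, common points lie on the line of nodes. If they are coplanar, $1/r-1/r_c$ is a nonzero trigonometric polynomial of degree at most one in the polar angle $\theta$. Meetings at a given point are separated by common multiples of the periods. When $P\ne P_c$ and $P^*$ is finite, $P^*/P$ and $P^*/P_c$ are distinct integers. This proves (i) and the first claim of (ii).

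Suppose that coplanar orbits of equal period have two meetings per period. The flight times $\int r^2\,d\theta/|\mathbf L|$ then agree on each of the two arcs between the meeting points. Both zeros of $1/r-1/r_c$ are simple, so each orbit lies strictly outside the other on one arc. Choose the body whose angular momentum is not larger. It takes strictly longer on its outer arc, which is a contradiction.

In the noncoplanar case, rotate one motion about the line of nodes until the angular momenta point in the same direction. Both meetings persist, so the coplanar case forces the two motions to coincide. Their radial velocities therefore agree. ∎

### 2.3. Impulse of one flyby

In units of $\ell$, a straight flyby follows $\mathbf b+s\hat{\mathbf w}$ with $\mathbf b\perp\mathbf w$. A beam-aligned laser delivers the impulse $\varepsilon\mathbf k/|\mathbf w|$, where
$$
\mathbf k=\int_{|\mathbf b+s\hat{\mathbf w}|\le1}\sigma(s)\,
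\frac{\mathbf b+s\hat{\mathbf w}}{|\mathbf b+s\hat{\mathbf w}|}\,ds .
$$
Let $K(\hat{\mathbf w})$ be the set of these vectors for all $\mathbf b$ and $\sigma$. Write $k_\parallel=\mathbf k\cdot\hat{\mathbf w}$, and let $k_\perp$ be the length of the remaining component.

Let $b=|\mathbf b|$ and $0<b\le x\le1$. Firing from distance $x$ on approach until distance $1$ on departure gives
$$
k_\parallel=1-x,\qquad
k_\perp=F(b,x):=b\operatorname{arcosh}\frac1b+b\operatorname{arcosh}\frac xb .
\tag{3}
$$
Define $Q(x)=\max_{0<b\le x}F(b,x)$ and $Q(0)=0$.

**Lemma 2.** *The function $Q$ is concave and satisfies $x\le Q(x)\le\sqrt{2x}$. On $(0,1)$ it is smooth with $Q'>0$, and its maximizer $b(x)\in(0,x)$ is unique and smooth. Every $\mathbf k\in K(\hat{\mathbf w})$ satisfies*
$$
k_\perp\le Q(1-|k_\parallel|),\qquad k_\parallel^2+\tfrac12k_\perp^2\le1 .
\tag{4}
$$

*Proof.* Since $\operatorname{arcosh}$ is concave, its perspective $b\operatorname{arcosh}(x/b)$ is jointly concave. Hence $F$ and $Q$ are concave. The $b$-derivative of the perspective is $\operatorname{arcosh}(x/b)-x/\sqrt{x^2-b^2}$. Thus $F_{bb}<0$, and $F_b$ decreases from $+\infty$ to $-\infty$ on $(0,x)$. The implicit function theorem gives smoothness, and $Q'=F_x>0$.

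Concavity and $Q(1)\ge\operatorname{arcosh}2>1$ give $Q(x)\ge x$. The inequality $\operatorname{arcosh}y\le\sqrt{2(y-1)}$ and the Cauchy–Schwarz inequality give
$$
F(b,x)\le\sqrt2\left(\sqrt b\sqrt{1-b}+\sqrt{x-b}\sqrt b\right)\le\sqrt{2x}.
$$

For Eq. (4), note that $|k_\parallel|\le1-b$. The case $b=0$ is immediate, and by symmetry it suffices to treat $k_\parallel\ge0$. Let $\sigma^*$ be the firing in Eq. (3) with $x=1-k_\parallel$. It starts at some $s=-s_1\le0$, so $(\sigma^*-\sigma)(s+s_1)\ge0$. Dividing by the distance and integrating gives $s_1(F(b,x)-k_\perp)\ge0$. If $s_1=0$, the nonnegative integrand has zero integral, so $\sigma=\sigma^*$ almost everywhere. In either case $k_\perp\le Q(x)$. The second inequality follows from $Q(x)^2\le2x$. ∎

For $0<\psi<\pi$, let $p(\psi)\in(0,1)$ be the unique solution of
$$
Q(1-p)=p\tan(\psi/2).
\tag{5}
$$
When two velocities of equal length make the angle $\psi$, this equation selects a firing that preserves the target's energy to first order. Define the smooth functions
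$$
\beta(\psi)=b(1-p(\psi)),\qquad
S(\Psi)=\int_0^\Psi\frac{\sin\psi}{p(\psi)}\,d\psi .
\tag{6}
$$
From $Q(x)\ge x$ it follows that $1\le1/p\le1+\tan(\psi/2)$. Therefore
$$
1-\cos\Psi\le S(\Psi)\le1-\cos\Psi+\Psi-\sin\Psi .
\tag{7}
$$

## 3. Limits of deorbiting with a finite laser range

### 3.1. Formulation

The first result concerns finite values of all parameters.

**Theorem 1.** *Consider a mission with any force direction, cost at most $V$, and drop $H$. Suppose that both bodies stay at radius at least $r_-$, on bound orbits of semi-major axis at most $a_+$. With $n_-=r_-^{-3/2}$ and $n_+=a_+^{-3/2}$,*
$$
\frac{n_+H}{4}\le V+4\sqrt{\varepsilon n_-t_f}
+2\sqrt{V\sqrt\varepsilon}+11\sqrt\varepsilon+14n_-\ell .
\tag{8}
$$

Equation (8) identifies $\varepsilon M$ as the relevant measure of time. Let $H_{\alpha,\ell}(V,\tau)$ be the supremum of the drop over beam-aligned missions with cost at most $V$ and $\varepsilon M\le\tau$. In the limits below, $\alpha$ and $\ell$ tend to zero at unrelated rates.

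**Theorem 2.** *There are absolute constants $C,h_0>0$ such that the following holds whenever $V,\tau>0$ and $h:=V+\sqrt\tau\le h_0$.*

*(i) The optimal drop satisfies*
$$
\limsup_{\alpha,\ell\to0}\left|H_{\alpha,\ell}(V,\tau)-4V-\sqrt{2\tau}\right|\le Ch^2 .
\tag{9}
$$

*(ii) If any force direction is allowed, the upper limit of the drop under the same budgets is at most $4V+2\sqrt\tau+Ch^2$. That of $1-a(t_f)$ is at most $2V+Ch^2$.*

*(iii) If the force is always along $-\mathbf T$, the upper limit of the drop is at most $4V+Ch^2$.*

Part (ii) says that, on this time scale, the laser cannot remove orbital energy at leading order unless the chaser pays for it. Any saving must come from eccentricity. Part (iii) covers the force direction assumed by Isobe et al. (2026a), for which leaving the formation saves nothing at leading order.

Let $M_{\alpha,\ell}(V,H)$ be the infimum of $M$ over beam-aligned missions that stay in the initial plane, cost at most $V$, and have drop at least $H$.

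**Theorem 3.** *For every $0<H<1$,*
$$
\lim_{V\downarrow0}\ \limsup_{\alpha,\ell\to0}
\left|\alpha\ell\,M_{\alpha,\ell}(V,H)-S(\arcsin H)\right|=0 .
\tag{10}
$$

The rest of this section proves Theorem 1 and shows that no mission does better than Theorems 2 and 3 state. Attainability is proved in Section 4.

### 3.2. Bound for finite parameters

For $\nu>0$, define the one-sided Huber function
$$
\Phi_\nu(s)=\int_0^{s_+}\min(x/\nu,1)\,dx .
$$
It satisfies $\Phi_\nu(s)\ge s-\nu/2$. It will be used to build quantities that follow the chaser when the orbits are close and the target when they are far apart.

**Lemma 3.** *Consider a mission of cost at most $V$ in which both radii stay at least $r_-$. Let $I$ and $I_c$ have equal initial values and satisfy $|\dot I|\le|\mathbf f|$ and $|\dot I_c|\le|\mathbf u|$. Suppose that $|I-I_c|\le|\mathbf w|+c_0\ell$ whenever $|\boldsymbol\rho|\le\ell$, where $c_0\ge0$. Then*
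$$
I(t_f)-I(0)\le V+4\sqrt{\varepsilon n_-t_f}
+2\sqrt{V\sqrt\varepsilon}+11\sqrt\varepsilon+(12n_-+c_0)\ell .
$$

*Proof.* Put $\omega=\sqrt2\,n_-$ and $w_0=8(\omega\ell+\sqrt\varepsilon)$. By Appendix A,
$$|\dot{\mathbf w}|\le\omega^2|\boldsymbol\rho|+|\mathbf f|+|\mathbf u|.$$

Cover the instants with $|\boldsymbol\rho|\le\ell$ and $|\mathbf w|\ge w_0$ by successive windows. A window opens at the first such instant $t_0$ at or after the end of the previous window. With $W=|\mathbf w(t_0)|$, it closes when the time $1/(2\omega)$ has elapsed, the chaser has spent $W/4$, or the mission ends.

As long as $|\mathbf w-\mathbf w(t_0)|\le W/2$ in a window, the component of $\mathbf w$ along $\mathbf w(t_0)$ is at least $W/2$. The time spent in range is then at most $4\ell/W$. Also $|\boldsymbol\rho|\le\ell+\frac32W(t-t_0)$. Hence
$$
|\mathbf w-\mathbf w(t_0)|\le\frac{\omega\ell}{2}+\frac{3W}{16}+\frac{4\varepsilon}{W}+\frac W4<\frac W2 .
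$$
By continuity, this holds throughout the window.

Thus $\mathbf w$ stays within $30^\circ$ of a fixed direction, and the relative path within range has length at most $4\ell/\sqrt3$. There are at most $1+2\omega t_f+4V/w_0$ windows. Consequently,
$$
\int_{|\mathbf w|\ge w_0}|\mathbf f||\mathbf w|\,dt\le
J:=\frac{4\varepsilon}{\sqrt3}\left(1+2\omega t_f+\frac{V}{2\sqrt\varepsilon}\right).
$$

Set $\Lambda=I_c+\Phi_\nu(I-I_c-w_0-c_0\ell)$. Then
$$
\dot\Lambda=(1-\Phi_\nu')\dot I_c+\Phi_\nu'\dot I
\le|\mathbf u|+\nu^{-1}|\mathbf f||\mathbf w|\,\mathbf 1_{|\mathbf w|\ge w_0}.
$$
It follows that $I(t_f)-I(0)\le V+J/\nu+\nu/2+w_0+c_0\ell$. Take $\nu=\sqrt{2J}$ and bound the square root term by term. ∎

*Proof of Theorem 1.* Appendix A shows that $I=-n_+r_p/4$ and the corresponding chaser quantity satisfy Lemma 3 with $c_0=2n_-$. ∎

### 3.3. Averaging over flybys

Sharp constants require an exact count of encounters. The next lemma reduces that count to free motion.

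Let $\mathcal K$ be a compact set of joint states, invariant under free motion, in which both orbits are ellipses with $\mathbf L\cdot\mathbf L_c>0$. Let $\Lambda$ be a $C^1$ function near $\mathcal K$ that is constant along free motion. Suppose that $\boldsymbol\lambda=\nabla_{\mathbf v}\Lambda$ vanishes near the states of $\mathcal K$ with $\boldsymbol\rho=\mathbf w=\mathbf 0$. Define the *gain* of a meeting by
$$
\Gamma=\frac1{|\mathbf w|}\sup_{\mathbf k\in K(\hat{\mathbf w})}\boldsymbol\lambda\cdot\mathbf k\ \ge0 .
$$
When any force direction is allowed, $K(\hat{\mathbf w})$ is replaced by the ball of radius $2$.

**Lemma 4.** *Suppose that $|\nabla_{\mathbf v_c}\Lambda|\le A$ on $\mathcal K$. Suppose also that, for some $B\ge0$, every free motion starting from a meeting in $\mathcal K$ satisfies*
$$
\limsup_{T\to\infty}\frac{2\pi}{T}\sum_{\text{meetings in }[0,T]}\Gamma\le B .
$$
*Consider a sequence of missions with $\alpha,\ell\to0$ and $\varepsilon M\le\tau$. Assume that their costs have upper limit at most $V$ and that their largest distance from $\mathcal K$ tends to zero. Then*
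$$
\limsup\,[\Lambda(t_f)-\Lambda(0)]\le AV+B\tau .
$$

*Proof.* Since $\dot\Lambda=\nabla_{\mathbf v_c}\Lambda\cdot\mathbf u+\boldsymbol\lambda\cdot\mathbf f$, only the second term needs attention. Fix $\eta>0$. For each meeting $z\in\mathcal K$, choose $T_z\ge1$ such that the gains of its free motion on $[0,T_z]$ sum to less than $(B+\eta)T_z/2\pi$.

There is a $\delta_z>0$ with the following property. If $\alpha,\ell\le\delta_z$, every controlled arc that starts within $\delta_z$ of $z$, lasts at most $T_z$, and costs at most $\delta_z$ satisfies
$$
\int(\boldsymbol\lambda\cdot\mathbf f)_+\,dt\le(B+\eta)\frac{\varepsilon T_z}{2\pi}.
\tag{11}
$$
To see this, suppose that Eq. (11) fails along a sequence with $\delta_z\to0$, and extend the arcs freely to duration $T_z$. By Gronwall's inequality, their positions and velocities converge uniformly to the free motion from $z$. The instants in range therefore accumulate only at the finitely many meetings of that motion.

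Near each such meeting the relative velocity is close to a fixed nonzero $\mathbf w$, so the instants in range lie in an interval of length $O(\ell)$. Rescale position by $\ell$ and time by $\ell/|\mathbf w|$. Along a subsequence, the relative path converges to a straight line with direction $\hat{\mathbf w}$. By dominated convergence, this meeting contributes at most $\varepsilon(\Gamma+o(1))$ to the integral. Summing contradicts the choice of $T_z$.

The meetings of $\mathcal K$ in the support of $\boldsymbol\lambda$ form a compact set. Cover it by finitely many open balls of radii $\delta_z$. Far enough along the sequence of missions, every state that is in range and in the support of $\boldsymbol\lambda$ belongs to one of these balls.

Open successive windows at such states, as in Lemma 3. Close each one when its time $T_z$ has elapsed, its budget $\delta_z$ is spent, or the mission ends. By Eq. (11), the windows of full duration contribute at most $(B+\eta)\varepsilon M$. The number of other windows is bounded, because the costs are bounded and only finitely many $\delta_z$ occur. Each contributes $O(\varepsilon)$. Letting $\eta\to0$ completes the proof. ∎

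### 3.4. Upper bounds in Theorem 2

Consider a sequence of missions with the stated budgets and $\alpha,\ell\to0$. The implied constants in this subsection are absolute.

**Confinement.** While both orbits remain in a fixed small neighborhood of the initial one, each component of $\pm(\mathcal E,\mathbf L,\mathbf e)$ satisfies Lemma 3 after division by a constant. The target's elements therefore change by $O(h)+o(1)$, and the chaser's by $O(V)$. If $h_0$ is small, neither orbit reaches the boundary of the neighborhood.

Thus $\mathcal K$ can be taken as the set of all states whose two orbits are within $O(h)$ of the initial one. On this set, the Gauss equations for a velocity increment, written in the body's own Hill frame, are
$$
da=2\,dv_T+O(h)|d\mathbf v|,\qquad
d\mathbf e=2\,dv_T\,\mathbf R-dv_R\,\mathbf T+O(h)|d\mathbf v| .
\tag{12}
$$

**Semi-major axis.** For $\eta>0$, take $\Lambda=-a_c+\Phi_\eta(a_c-a-\eta)$. Then $A=2+O(h)$. The gain vanishes if $a=a_c$. Otherwise $|a-a_c|=O(|\mathbf w|)$ at a meeting, so $\Gamma=O(1/|a-a_c|)$. By Lemma 1(i), meetings have frequency $O(|a-a_c|)$. Hence $B=O(1)$ for any force direction. Lemma 4 and $\eta\to0$ give
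$$
\limsup\,(1-a(t_f))\le2V+O(h^2).
\tag{13}
$$

**Eccentricity.** Project the eccentricity vectors on the initial plane. This changes their lengths by $O(h^3)$ and preserves Eq. (12). Fix a unit vector $\mathbf d$ in that plane. Let $(s,\varphi)$ be polar coordinates of $\delta\mathbf e=\mathbf e-\mathbf e_c$, with $\varphi$ measured from $\mathbf d$. Define
$$
g(\varphi)=1-\frac y2-\frac{y^2}{24},\qquad y=1-\cos\varphi .
$$
Appendix B verifies that
$$
g\ge\cos\varphi,\qquad g^2+2g'^2\le1,
\tag{14}
$$
$$
(g-\cos\varphi)^2+(\sin\varphi+\theta g')^2\le1
\qquad\left(\tfrac12\le\theta\le1\right).
\tag{15}
$$
Take
$$
\Lambda=\mathbf e_c\cdot\mathbf d+G(\delta\mathbf e),\qquad
G=\Phi_\nu(s-\eta)\,g(\varphi).
$$
Then $\Lambda(0)=0$. Since $0\le s-\Phi_\nu(s-\eta)\le\nu/2+\eta$, Eq. (14) gives
$$
\mathbf e\cdot\mathbf d\le\Lambda+\nu/2+\eta .
\tag{16}
$$

The polar components of $\nabla G$ are $(A_1g,A_2g')$, where $A_1=\Phi_\nu'(s-\eta)$ and $A_2=\Phi_\nu(s-\eta)/s$. Those of $\mathbf d$ are $(\cos\varphi,-\sin\varphi)$. Up to an error $O(\eta/\nu)$, the pair $(A_1,A_2)$ lies in the triangle with vertices $(0,0)$, $(1,\frac12)$ and $(1,1)$. Equation (15) and convexity give $|\mathbf d-\nabla G|\le1+O(\eta/\nu)$. Therefore
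$$
A=2+O(h)+O(\eta/\nu).
$$

To estimate the gain, note that $A_1$ and $2A_2$ are at most $s/\nu$. Hence, for some $\theta_1,\theta_2\in[0,1]$,
$$
\nu\nabla G=\theta_1g\,\delta\mathbf e+\tfrac12\theta_2g'\,\delta\mathbf e^\perp,
\tag{17}
$$
where $\perp$ denotes rotation by $90^\circ$. At every meeting $s=O(|\mathbf w|)$, so $\Gamma=O(1/\nu)$. If the periods differ, meetings have frequency $O(h)$, and the mean gain is $O(h/\nu)$.

If the periods agree, then $|\mathbf v|=|\mathbf v_c|$ at a meeting, so $w_T=O(h)|\mathbf w|$. Equation (12) gives $\delta\mathbf e=-w_R\mathbf T+O(h)|\mathbf w|$. Combining Eqs. (12) and (17),
$$
\nu\boldsymbol\lambda=w_R\mathbf m+O(h)|\mathbf w|,\qquad
\mathbf m=\theta_1g\,\mathbf R+\theta_2g'\,\mathbf T .
$$
Put $c=|w_R|/|\mathbf w|$. For a beam-aligned force, Eqs. (4) and (14) imply
$$
(\mathbf m\cdot\mathbf k)^2\le2|\mathbf m|^2-(\mathbf m\cdot\hat{\mathbf w})^2
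\le(2-c^2)g^2+2g'^2+O(h)\le2-c^2+O(h).
$$
Thus
$$\nu\Gamma\le c\sqrt{2-c^2}+O(h)\le1+O(h).$$
For an arbitrary force direction, $|\mathbf m|\le1$ gives $\nu\Gamma\le2c+O(h)$. By Lemma 1(ii), there is one meeting per period unless $c=0$. In that case there are at most two, each of gain $O(h/\nu)$.

Consequently $B=(\kappa+O(h))/\nu$, with $\kappa=1$ for a beam-aligned force and $\kappa=2$ in general. Apply Lemma 4 and Eq. (16) with $\nu=\sqrt{2\kappa\tau}$, and let $\eta\to0$. Since $\mathbf d$ is arbitrary,
$$
\limsup|\mathbf e(t_f)|\le2V+\sqrt{2\kappa\tau}+O(h^2).
\tag{18}
$$

The drop equals $(1-a)+|\mathbf e|+O(h^2)$. Equations (13) and (18) therefore prove the upper bound in (i) and all of (ii).

For (iii), Eq. (12) gives $\dot a\le-(2-O(h))|\mathbf f|$. By Eq. (13), $\limsup\int|\mathbf f|\,dt\le V+O(h^2)$. Appendix A bounds the drop by $(4+O(h))\int|\mathbf f|\,dt$. ∎

### 3.5. Lower bound on time in Theorem 3

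Suppose that the lower bound fails. Then there are $\tau<S(\arcsin H)$ and coplanar missions with drop at least $H$ and $\varepsilon M\le\tau$, along which $\alpha$, $\ell$ and the cost all tend to zero. The chaser's orbit tends uniformly to the unit circle.

Choose $0<H'<H$ with $\tau<S(\arcsin H')$. Choose $\eta_0>0$ with $(1-\eta_0)(1-H')>1-H$. Stop each mission when $|\mathbf e|=H'$ or $|a-1|=\eta_0$, whichever occurs first. One of these must occur. The stopped missions approach a compact set of the kind used in Lemma 4.

**The target cannot leave the equal-period resonance.** Suppose that $a$ reaches $1-\eta$ along a subsequence, where $0<\eta\le\eta_0$. For any positive integer $m$, only finitely many $a\in[1-\eta,1-\eta/2]$ have $P^*\le2\pi m$ with the unit circular orbit. Choose a smooth $\Lambda(a)$ with
$$\Lambda(1)=0,\qquad \Lambda(1-\eta)\ge\eta/4,\qquad |\Lambda'|\le1,$$
such that $\Lambda'$ is supported in that interval and vanishes at those finitely many values.

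Where $\Lambda'\ne0$, the gain is $O(1/\eta)$, and there are on average at most $2/m$ meetings per revolution. Lemma 4, applied up to the time when $a=1-\eta$, gives $\eta/4\le O(\tau/(\eta m))$. This is false for large $m$. The same argument excludes $a=1+\eta$.

Hence $a\to1$ uniformly, and the missions stop at $|\mathbf e|=H'$. The set $\mathcal K$ can now be restricted to a chaser on the unit circle and a coplanar prograde target with $a=1$ and $|\mathbf e|\le H'$.

**Progress within the resonance.** Write $|\mathbf L|=\cos\psi$, so that $|\mathbf e|=\sin\psi$ on $\mathcal K$. At a meeting, $\mathbf v$ and $\mathbf v_c$ are unit vectors at angle $\psi$. With $\hat{\mathbf n}=-(\mathbf v+\mathbf v_c)/|\mathbf v+\mathbf v_c|$,
$$
\mathbf v=\sin\tfrac\psi2\,\hat{\mathbf w}-\cos\tfrac\psi2\,\hat{\mathbf n},\qquad
\mathbf v_c=-\sin\tfrac\psi2\,\hat{\mathbf w}-\cos\tfrac\psi2\,\hat{\mathbf n}.
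\tag{19}
$$
Define the smooth function $\zeta(\psi)\in(-1,1)$ by
$$\frac{1+\zeta}{1-\zeta}\tan\frac\psi2=Q'(1-p(\psi)).$$
Let $\chi(\psi)\in[0,1]$ be smooth and vanish near zero. Set
$$
\Lambda=\int_0^\psi\frac{\chi(x)\sin x}{p(x)}\,dx
+\frac{\chi(\psi)\zeta(\psi)}{p(\psi)}\left(\mathcal E+\frac12\right),
$$
with $\Lambda=0$ for $|\mathbf L|\ge1$. At a meeting in $\mathcal K$,
$$
\boldsymbol\lambda=\frac\chi p(\zeta\mathbf v-\mathbf v_c)
=\frac\chi p(1-\zeta)\cos\tfrac\psi2\,
\left[Q'(1-p)\hat{\mathbf w}+\hat{\mathbf n}\right].
$$

By Eq. (4) and concavity of $Q$, the maximum of $\boldsymbol\lambda\cdot\mathbf k$ is attained at $\mathbf k^*=p\hat{\mathbf w}+Q(1-p)\hat{\mathbf n}$. Equations (5) and (19) give $\mathbf k^*\cdot\mathbf v=0$ and $\mathbf k^*\cdot\mathbf v_c=-p|\mathbf w|$. Thus $\Gamma=\chi\le1$.

There is one meeting per revolution by Lemma 1(ii), so Lemma 4 applies with $B=1$ and $V=0$. Letting $\chi\uparrow1$ gives $S(\arcsin H')\le\tau$, a contradiction. ∎

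## 4. Deorbit strategy

### 4.1. Assumptions

This section uses planar motion and a beam-aligned laser that is either off or at full power.

Fix a point $\mathbf X$ and a velocity $\bar{\mathbf v}(0)$ of length $v_0$. Let $\bar{\mathbf v}(\psi)$ be its rotation by $\psi$ in a fixed sense. Fix $0<\psi_0<\Psi<\pi$, and assume that $(\mathbf X,\bar{\mathbf v}(\psi))$ generates a nondegenerate ellipse for every $0\le\psi\le\Psi$. Let $z(\psi)$ be the meeting at $\mathbf X$ with chaser velocity $\bar{\mathbf v}(0)$ and target velocity $\bar{\mathbf v}(\psi)$.

For states near $z([\psi_0,\Psi])$, let $\psi$ be the angle between the two velocities. Let $\hat{\mathbf n}$ be the unit normal to $\mathbf w$ with $\hat{\mathbf n}\cdot\mathbf v<0$. Such a state is *aimed* if
$$
\boldsymbol\rho=\ell\,\beta(\psi)\,\hat{\mathbf n}.
$$
An aimed state is a closest approach at the optimal miss distance of Eq. (6).

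### 4.2. Control strategy

The control law has one adjustable parameter per revolution: the distance at which firing begins. It is chosen so that the next approach is aimed again.

**Proposition 1.** *Suppose that the initial state is aimed, has equal energies, and tends to $z(\psi_0)$ as $\alpha,\ell\to0$. For small $\alpha$ and $\ell$, one firing per chaser period and no chaser thrust lead to a state $z(\Psi)+o(1)$ after $N$ periods, where*
$$
\varepsilon N\to v_0^2\,[S(\Psi)-S(\psi_0)].
\tag{20}
$$
*The separation stays above $c_1\ell$, with $c_1>0$ independent of $\alpha$ and $\ell$.*

*Proof.* Since the periods agree, the initial state recurs after one period. Firing starts on that approach. All estimates below are uniform in a fixed small compact neighborhood $U$ of $z([\psi_0,\Psi])$.

Assume inductively that the current free arcs would pass through an aimed state in $U$ at time $t_k$, and that $|\mathcal E-\mathcal E_c|\le\varepsilon\sqrt\ell$. The subscript $k$ refers to this state. Fire from distance $x\ell$ on approach until distance $\ell$ on departure. Here $x$ ranges over a small interval of fixed length around $1-p(\psi_k)$, which by Lemma 2 can be taken inside $(\beta(\psi_k),1)$.

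*Effect of one firing.* The firing lasts $O(\ell)$, and the relative velocity changes by $o(1)$ during it. Both switching circles are crossed transversally, so the result depends continuously on $x$. Continue the target's new free arc backward to $t_k$, and mark its quantities by primes. Equation (3) gives
$$
\boldsymbol\rho'=\boldsymbol\rho_k+O(\varepsilon\ell),\qquad
\mathbf w'=\mathbf w_k+\frac{\varepsilon}{|\mathbf w_k|}
\left[(1-x)\hat{\mathbf w}_k+F(\beta(\psi_k),x)\hat{\mathbf n}_k+o(1)\right].
\tag{21}
$$
The two speeds agree up to $O(\ell)$. As in Eq. (19), the new energy difference $\Delta=\mathcal E'-\mathcal E_c$ is therefore
$$
\Delta=\frac{\varepsilon|\mathbf v_k|\cos(\psi_k/2)}{|\mathbf w_k|}
\left[(1-x)\tan\frac{\psi_k}{2}-F(\beta(\psi_k),x)+o(1)\right].
\tag{22}
$$

*The next approach.* The target's period exceeds $P_c$ by $3a_cP_c\Delta+O(\varepsilon^2)$, and $\varepsilon^2\le\varepsilon\ell$. At time $t_k+P_c$, consequently,
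$$
\boldsymbol\rho=\boldsymbol\rho_k-3a_cP_c\Delta\,\mathbf v_k+O(\varepsilon\ell),
\qquad \mathbf w=\mathbf w'+O(|\Delta|).
$$
Here $\boldsymbol\rho\cdot\mathbf w=O(|\Delta|+\varepsilon\ell)$, and its time derivative is bounded away from zero. The next closest approach of the free arcs thus occurs at
$$
t_{k+1}=t_k+P_c+O(|\Delta|+\varepsilon\ell).
\tag{23}
$$
From $t_k$ to $t_{k+1}$, the quantities $\psi$ and $\hat{\mathbf n}$ change by $O(\varepsilon)$. The displacement between $t_k+P_c$ and $t_{k+1}$ is parallel to $\mathbf w_{k+1}$ up to $O(\varepsilon^2)$. The aiming error is therefore
$$
\boldsymbol\rho_{k+1}\cdot\hat{\mathbf n}_{k+1}-\ell\beta(\psi_{k+1})
=3a_cP_c\,|\mathbf v_k\cdot\hat{\mathbf n}_k|\,\Delta+O(\varepsilon\ell).
\tag{24}
$$

*Choice of the firing distance.* By Eq. (5), the leading part of the bracket in Eq. (22) vanishes at $x=1-p(\psi_k)$. Its derivative in $x$ is at most $-\tan(\psi_k/2)$. The intermediate value theorem gives
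$$x=1-p(\psi_k)+o(1)$$
for which Eq. (24) vanishes exactly. The next approach is then aimed. Moreover, Eq. (24) forces $\Delta=O(\varepsilon\ell)$, which restores the energy hypothesis for small $\ell$.

*Accumulation.* With this choice, $\mathbf w_{k+1}=\mathbf w'+O(\varepsilon\ell)$, and Eq. (21) gives
$$
\tfrac12|\mathbf w_{k+1}|^2-\tfrac12|\mathbf w_k|^2=\varepsilon\,(p(\psi_k)+o(1)).
\tag{25}
$$
Hence there are $O(1/\varepsilon)$ steps in $U$. By Eq. (23), their total drift in the chaser's orbital phase is $O(\ell)$. The states are thus $z(\psi_k)+o(1)$, and
$$\tfrac12|\mathbf w_k|^2=v_0^2(1-\cos\psi_k)+o(1).$$
Since this quantity increases, the states stay in $U$ until $\psi_k$ reaches $\Psi$. Dividing Eq. (25) by $p(\psi_k)$ and summing gives a Riemann sum for Eq. (20).

Near each approach, the separation is at least $\ell(\beta(\psi_k)-o(1))$. Away from these approaches it is bounded below by Lemma 1(ii) and compactness. ∎

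Each firing lasts $O(\ell)$, and its phase drifts by only $O(\ell)$ over the mission. Suppose that a fixed number of targets satisfy the hypotheses of Proposition 1 at distinct points of one chaser orbit. Their firings then never overlap, so one laser can process all of them in parallel, each in the time it would need alone.

### 4.3. Maneuver strategy

The complete mission has three stages. Fix $0\le V_1<1$ and a small $\psi_0>0$.

**Stage 1: simultaneous descent.** The chaser flies on the target's orbit, leading by the time $\ell/2$. Whenever the target crosses its initial radial half-line, the laser fires for the time $\sqrt\ell$.

During a firing, $\boldsymbol\rho$ changes by $O(\ell^{3/2}+\alpha\ell)=o(\ell)$. The target therefore stays in range, and the force direction is $-\hat{\mathbf v}+o(1)$. Its state on the half-line changes by $O(\alpha\ell)$ in position and by $-\alpha\sqrt\ell\,(\hat{\mathbf v}+o(1))$ in velocity.

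After the firing, the chaser matches the velocity of its new leading trajectory with an impulse $\alpha\sqrt\ell\,(1+o(1))$. It then removes the position error $O(\alpha\ell)$ along a fixed smooth profile in one time unit, at cost $O(\alpha\ell)$.

Repeat this cycle $\lfloor V_1/(\alpha\sqrt\ell)\rfloor$ times. The cost is $V_1+o(1)$, and the contribution to $\varepsilon M$ is $O(\sqrt\ell)$. The velocity updates form an Euler scheme for the vector field $-\hat{\mathbf v}$. The limiting orbit therefore has horizontal speed $1-V_1$ at radius one, so its elements are
$$
e_1=1-(1-V_1)^2,\qquad a_1=\frac1{1+e_1}.
$$

**Stage 2: entry into resonance.** Let $\mathbf X$ be the ascending point of this orbit at radius $a_1$, or any point if $V_1=0$. The speed there is $v_0=a_1^{-1/2}$. Any velocity of that length at $\mathbf X$ with flight-path angle $\gamma$ gives eccentricity $|\sin\gamma|$. The target has $\gamma_1=\arcsin e_1$.

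As the target passes near $\mathbf X$, put the chaser in an aimed state of equal energy, with its velocity turned downward by $\psi_0$. Such a state exists by the contraction principle. Indeed, the aiming condition determines the chaser's position from its speed with Lipschitz constant $O(\ell)$, and the energy condition determines the speed smoothly from the position.

The chaser reaches that position along a straight relative segment in time $\sqrt\ell$, at cost $O(\sqrt\ell)$. The target remains behind it by a fixed multiple of $\ell$. A final impulse of size $2v_0\sin(\psi_0/2)+o(1)$ sets the velocity.

**Stage 3: resonant pumping.** Apply Proposition 1, turning the target's velocity upward, with $\gamma_1+\Psi-\psi_0<\pi/2$. The chaser never thrusts again.

Each period in Stage 3 lasts $a_1^{3/2}+o(1)$ reference revolutions. The complete mission therefore has the limits
$$
\begin{aligned}
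\text{cost}&\to V_1+2v_0\sin(\psi_0/2),\\
\varepsilon M&\to\sqrt{a_1}\,[S(\Psi)-S(\psi_0)]<S(\Psi),\\
\text{drop}&\to1-a_1\left[1-\sin(\gamma_1+\Psi-\psi_0)\right].
\end{aligned}
\tag{26}
$$
The laser and the thruster never operate together, and the separation stays above a fixed multiple of $\ell$.

*Completion of the proof of Theorem 2.* Choose $\Psi$ with $S(\Psi)=\tau$. By Eq. (7), $\Psi=\sqrt{2\tau}+O(\tau)$. Let $V_1\uparrow V$ and $\psi_0\downarrow0$ while keeping the limiting cost below $V$. Both $1-a_1$ and $\gamma_1$ tend to values $2V+O(V^2)$. Equation (26) gives
$$\liminf_{\alpha,\ell\to0} H_{\alpha,\ell}(V,\tau)\ge4V+\sqrt{2\tau}-O(h^2).$$
Together with Section 3.4, this proves Eq. (9). ∎

*Completion of the proof of Theorem 3.* Fix $V>0$. Take $V_1=0$ and $\Psi=\arcsin H+2\psi_0$, with $\psi_0$ small. The limiting cost is below $V$, and the limiting drop exceeds $H$. Letting $\psi_0\downarrow0$ in Eq. (26) gives
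$$\limsup_{\alpha,\ell\to0}\varepsilon M_{\alpha,\ell}(V,H)\le S(\arcsin H).$$
Together with Section 3.5, this proves Eq. (10). ∎

## 5. Numerical examples

The following values are evaluations of the formulas above, not trajectory simulations. Both cases use the initial radius $7578.14$ km of Isobe et al. (2026a) and a drop of $1000$ km. A single retrograde impulse producing this drop is $261$ m/s.

### 5.1. Short-range laser

The force $0.72$ mN and mass $150$ kg of that study give $\alpha=4.8\times10^{-6}$ m/s². Assume a range of $200$ m, twice its nominal separation, and allow five years. With $r_-=6478$ km and $a_+=7678$ km, Theorem 1 gives
$$V>170\ \text{m/s}$$
for every strategy and force direction within these bounds. No limiting argument enters this figure.

The leading-order law of Theorem 2 indicates that the possible saving is much smaller still, since its square-root term accounts for only about $7$ km of drop. These figures support the choice of simultaneous descent for this laser.

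### 5.2. Coasting chaser

In dimensional units, Eqs. (7) and (10) put the limiting value of $\alpha\ell M$ between approximately $4.6\times10^5$ and $4.8\times10^5$ m²/s². The laser of Section 5.1 would need about $5\times10^8$ revolutions.

For a system with $\alpha=10^{-2}$ m/s² and $\ell=10$ km, the same formula gives about $4600$ to $4800$ revolutions, or roughly one year. The product of acceleration and range thus decides whether the chaser can stay near its initial orbit.

## 6. Conclusions

This paper determined how far a range-limited laser can lower a target's perigee beyond what the chaser pays for, in Keplerian motion from a common circular orbit. For a weak, short-range, beam-aligned laser and shallow descents, the optimal law is $nH=4V+\sqrt{2\alpha\ell M}$ to leading order. Formation flight followed by resonant pumping attains it. Free choice of the force direction can improve the second term by at most a factor $\sqrt2$. For coplanar missions with a vanishing chaser budget, the limiting minimum time was found at every depth.

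Theorems 2 and 3 give no convergence rate in $\alpha$ and $\ell$. The performance limits also cover bounded chaser thrust and a force that weakens with distance, but the attaining strategy assumes impulsive maneuvers and full acceleration throughout the range. Resonant pumping raises the apogee and requires fast passes at a small fraction of the range. Oblateness, drag and navigation errors are outside the model and must be assessed before this control law is used in a mission.

## Appendix A

This appendix proves the estimates used in Section 3.2.

**Gravity.** Let two positions have radii $r,r_c\ge r_-$ and make the angle $\theta$. The squared difference of their gravitational accelerations is
$$
(r^{-2}-r_c^{-2})^2+\frac{4\sin^2(\theta/2)}{r^2r_c^2}
\le4r_-^{-6}\left[(r-r_c)^2+4rr_c\sin^2(\theta/2)\right]
=4n_-^4|\boldsymbol\rho|^2 .
$$

**Sensitivity of the perigee.** Write $L=|\mathbf L|$ and $e=|\mathbf e|$. For $0<e<1$, differentiating $\mathcal E=L^2/(2r_p^2)-1/r_p$ gives $e\,dr_p=L\,dL-r_p^2\,d\mathcal E$. With the eccentric anomaly $E$,
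$$
\frac{\partial r_p}{\partial v_T}=La(1-\cos E)\left(1+\frac{r_p}{r}\right),\qquad
\frac{\partial r_p}{\partial v_R}=-\frac{r_p^2\sqrt a\sin E}{r},\qquad
\frac{\partial r_p}{\partial v_N}=0 .
$$
Since $L\le\sqrt a$ and $r_p\le\min(r,a)$,
$$
|\nabla_{\mathbf v}r_p|^2\le a^3\left[4(1-\cos E)^2+\sin^2E\right]\le16a^3 .
$$
At a fixed position, the bound velocities with $a\le a_+$ form a ball. By continuity, $r_p$ is $(4/n_+)$-Lipschitz on that whole ball. Because $r_p=L^2/(1+e)$ is a locally Lipschitz function of first integrals, $|\dot r_p|\le4|\mathbf f|/n_+$. The same holds for the chaser with $\mathbf u$ in place of $\mathbf f$.

**Comparison of the two bodies.** Suppose that $|\boldsymbol\rho|\le\ell$. Move the higher body to the position of the lower one by the Kepler similarity
$$(\mathbf r,\mathbf v)\mapsto(\xi O\mathbf r,\ \xi^{-1/2}O\mathbf v),$$
where $\xi\le1$ and $O$ is the smallest rotation aligning the positions. This multiplies $a$ and $r_p$ by $\xi$, so it changes $r_p$ by at most $\ell$. Moreover,
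$$\|\xi^{-1/2}O-\mathrm{Id}\|\le\|\xi^{-1}O-\mathrm{Id}\|\le\ell/r_-.$$
The speed is at most $\sqrt{2/r_-}$, so the velocity changes by at most $\sqrt2\,n_-\ell$. The Lipschitz bound at the common position now gives
$$
\frac{n_+}{4}|r_p-r_{p,c}|\le|\mathbf w|+\sqrt2\,n_-\ell+\frac{n_+\ell}{4}
\le|\mathbf w|+2n_-\ell .
$$

## Appendix B

This appendix verifies Eqs. (14) and (15). For $0\le y\le2$,
$$
g-\cos\varphi=\frac y2\left(1-\frac y{12}\right)\ge0,\qquad
g'=-\left(\frac12+\frac y{12}\right)\sin\varphi,\qquad
\sin^2\varphi=y(2-y).
$$
Expansion gives
$$
g^2+2g'^2=1-\frac{7y^3}{72}-\frac{7y^4}{576}\le1 .
$$
For $\frac12\le\theta\le1$, the factor $1-\theta(\frac12+\frac y{12})$ lies in $[0,\frac34]$. The left side of Eq. (15) is therefore at most
$$
\frac{y^2}{4}\left(1-\frac y{12}\right)+\frac9{16}y(2-y)
=\frac98y-\frac5{16}y^2-\frac{y^3}{48}.
$$
For $y\le1$ this is at most $13/16$. For $y\ge1$ it is at most $81/80-1/48<1$.
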